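\documentclass[a4paper,12pt,oneside]{article}
\usepackage[a4paper,hmargin={2.54cm,2.54cm},vmargin={3.17cm,3.17cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{\bf Smallest Gaps From a First Moment: A Short Proof for the Complex Ginibre, Wishart and Unitary Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Shi and Jiang that the smallest gaps of the complex Ginibre ensemble, multiplied by $n^{3/4}$ and marked by their positions in the whole plane, converge to a Poisson process. An inequality for $2\times2$ Gram determinants reduces the Poisson limit to a bound on the density and the convergence of the mean measure of close pairs. For the Ginibre ensemble this convergence follows from Chebyshev's inequality, with no analysis of the edge. The same reduction gives their two results at scale $n^{-4/3}$. One is for the bulk of the complex Wishart ensemble with $m/n\to\beta\in[1,\infty)$, where we use the Marchenko--Pastur law. The other is for unitary ensembles with a real analytic confining potential and an equilibrium measure supported on one interval, where we use the known sine kernel limit.
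\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the proof of the Poisson limit for the smallest eigenvalue gaps, obtained by Shi and Jiang \cite{SJ} for three ensembles. Their main theorem concerns the complex Ginibre ensemble, and two companion theorems concern the complex Wishart ensemble and the universal unitary ensemble. Each result answers two questions: how many close pairs of eigenvalues are there on average, and why do different pairs become independent? We show that the second question has a common answer, which needs only linear algebra and a bound on the density.

The study of the smallest gaps began with Vinson \cite{Vin}, who used moments to treat the circular and Gaussian unitary ensembles and more general unitary ensembles. Soshnikov \cite{Sos} treated translation invariant determinantal processes on the line by introducing a thinned, or $s$-modified, process. Ben Arous and Bourgade \cite{BB} combined this device with factorial moments and the Hadamard--Fischer inequality to find the joint law of the smallest gaps for the circular and Gaussian unitary ensembles. Shi and Jiang carried the method to the plane. It was later adapted by Lopatto and Meeker \cite{LM} to the non-real bulk eigenvalues of real Gaussian matrices, and by Charlier \cite{Cha} to random normal matrices.

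In the proof of \cite{SJ}, the correlation functions of the thinned process are written as an inclusion--exclusion series. The leading term is a $2k\times2k$ determinant, and decay of the kernel between distant points is used to reduce it to its diagonal blocks. Further estimates control triples of close eigenvalues and give domination near the edge. They require asymptotics of the truncated exponential series at complex arguments, together with bounds on its derivatives.

We need none of these steps. Conditioning on $p$ eigenvalues subtracts a projection of rank $p$ from the kernel, so it lowers the density by a function of total mass $p$. We do not have to know where this mass lies. Wherever it is, it lowers the expected number of close pairs by at most $2p\varepsilon$, where $\varepsilon$ bounds the expected number of eigenvalues in a ball whose radius is the gap scale. For the Ginibre ensemble $\varepsilon=\OO(n^{-1/2})$. Hence each factorial moment is asymptotically a power of the first one. The inequality behind this estimate also computes the first moment, by comparison with the infinite Ginibre ensemble.

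Several ingredients are borrowed. The use of factorial moments and of Hadamard--Fischer upper bounds follows \cite{BB}. Counting all close pairs, and separating disjoint pairs from overlapping ones, is the strategy of Feng and Wei \cite{FW} for circular $\beta$-ensembles; see also Xu \cite{Xu}. The conditioned kernel is the Palm kernel of Shirai and Takahashi \cite{ST}. Goldman \cite{Gol} and M{\o}ller and O'Reilly \cite{MO} showed that conditioning on a point can be realized by deleting at most one point. Otto \cite{Ott} used such couplings for Poisson approximation of functionals of stationary determinantal processes with decaying kernels. We use none of these coupling theorems. The step that we have not found in earlier work on small gaps is the lower bound in Lemma \ref{add}, which replaces decay of the kernel by the rank of a projection.

Subsections 1.1 to 1.3 state the results. Section 2 formulates a general criterion and outlines the argument. Section 3 proves the criterion and the main theorem. Sections 4 and 5 treat the two real ensembles, and Section 6 concludes.

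\subsection{The Complex Ginibre Ensemble}

Let $X_n$ be an $n\times n$ matrix of independent standard complex Gaussian entries, with $\E|x_{ij}|^2=1$. For $z,z'\in\C$ write $z\prec z'$ if $\Im z<\Im z'$, or if $\Im z=\Im z'$ and $\Re z<\Re z'$. The eigenvalues of $X_n/\sqrt n$ are almost surely distinct, and we label them $\lambda_1\prec\dots\prec\lambda_n$. For $i<n$, let $i^*$ be the index $j>i$ that minimizes $|\lambda_j-\lambda_i|$. Put $\R^+=[0,\infty)$ and
\[
\chi^{(n)}=\sum_{i=1}^{n-1}\delta_{(n^{3/4}|\lambda_{i^*}-\lambda_i|,\,\lambda_i)}.
\]
We write $\mathrm D(z,r)$ for the disk with center $z$ and radius $r$, and $|I|$ for the Lebesgue measure of $I$. The main theorem is the following.

\begin{theorem}[{\cite[Theorem 1.1]{SJ}}]\label{ginibre}
As $n\to\infty$, $\chi^{(n)}$ converges weakly to the Poisson process $\chi$ on $\R^+\times\C$ with intensity
\[
\E\chi(A\times I)=\frac{|I\cap\mathrm D(0,1)|}{\pi}\int_Ar^3\,dr
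\]
for bounded Borel sets $A\subset\R^+$ and $I\subset\C$.
\end{theorem}

We prove that the counts in any finitely many Borel subsets of $[0,R]\times\C$ converge jointly, for every $R>0$. These subsets may meet the unit circle and may be unbounded. This implies weak convergence \cite[Section 11.1]{DV}. The two real ensembles below converge in the same sense.

Let $t_1^{(n)}\le t_2^{(n)}\le\cdots$ be the distances $|\lambda_i-\lambda_j|$, $i<j$, in increasing order, and let $\tau_\ell^{(n)}=4^{-1/4}n^{3/4}t_\ell^{(n)}$.

\begin{corollary}\label{cor1}
With $\gamma=4$, for every $k\geq1$ and $0<x_1<y_1<\dots<x_k<y_k$,
\begin{equation}\label{joint}
\PP\bigl(x_\ell<\tau_\ell^{(n)}<y_\ell,\ 1\le\ell\le k\bigr)\longrightarrow
\bigl(e^{-x_k^\gamma}-e^{-y_k^\gamma}\bigr)\prod_{\ell=1}^{k-1}(y_\ell^\gamma-x_\ell^\gamma).
\end{equation}
Moreover, $\tau_k^{(n)}$ converges in distribution to the law on $\R^+$ with density
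\begin{equation}\label{kth}
\frac{\gamma}{(k-1)!}\,x^{\gamma k-1}e^{-x^\gamma}.
\end{equation}
\end{corollary}

\begin{remark}
The normalizing constant is printed as $(\pi/4)^{1/4}$ in \cite[Corollary 1.1]{SJ}. Theorem \ref{ginibre} forces the value $4^{-1/4}$. The misprint was noted in \cite{LM}.
\end{remark}

\subsection{The Complex Wishart Ensemble}

Let $X$ be an $m\times n$ matrix of independent standard complex Gaussian entries, where $m\ge n$ and $m/n\to\beta\in[1,\infty)$. Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $X^*X/m$. By the Marchenko--Pastur law \cite{MP}, their expected empirical distribution converges weakly to the law with density
\[
g(x)=\frac{\beta}{2\pi x}\sqrt{(b-x)(x-a)},\qquad a<x<b,
\]
where $a=(1-\beta^{-1/2})^2$ and $b=(1+\beta^{-1/2})^2$. For $W=(a+\epsilon_0,b-\epsilon_0)$, define
\begin{equation}\label{realchi}
\chi^{(n)}=\sum_{i<n,\ \lambda_i\in W}\delta_{(n^{4/3}(\lambda_{i+1}-\lambda_i),\,\lambda_i)}.
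\end{equation}

\begin{theorem}[{\cite[Theorem 1.3]{SJ}}]\label{wishart}
Fix $0<\epsilon_0<(b-a)/2$. Then $\chi^{(n)}$ converges weakly to the Poisson process $\chi$ on $\R^+\times W$ with intensity
\[
\E\chi(A\times I)=\frac{\pi^2}{3}\int_Au^2\,du\int_Ig(x)^4\,dx
\]
for bounded Borel sets $A\subset\R^+$ and $I\subset W$.
\end{theorem}

\begin{corollary}\label{cor2}
In this setting, let $t_\ell^{(n)}$ be the $\ell$-th smallest gap $\lambda_{i+1}-\lambda_i$ with $\lambda_i\in W$. Then $\tau_\ell^{(n)}=(\frac{\pi^2}{9}\int_Wg^4)^{1/3}n^{4/3}t_\ell^{(n)}$ satisfies the conclusions of Corollary \ref{cor1} with $\gamma=3$.
\end{corollary}

\subsection{The Universal Unitary Ensemble}

Let $V:\R\to\R$ be real analytic, with $V(x)/\log(1+x^2)\to\infty$ as $|x|\to\infty$. Let $\lambda_1<\dots<\lambda_n$ have joint density proportional to
\[
\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_ie^{-nV(\lambda_i)}.
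\]
The equilibrium measure $\Psi(x)\,dx$ is the probability measure $\nu$ that minimizes $\iint\log|s-t|^{-1}d\nu(s)\,d\nu(t)+\int V\,d\nu$.

\begin{theorem}[{\cite[Theorem 1.4]{SJ}}]\label{uue}
Suppose that the support of the equilibrium measure is an interval $[a,b]$. Fix $0\le\epsilon_0<(b-a)/2$ and let $W=(a+\epsilon_0,b-\epsilon_0)$. Then the process \eqref{realchi} converges weakly to the Poisson process $\chi$ on $\R^+\times W$ with intensity
\[
\E\chi(A\times I)=\frac{\pi^2}{3}\int_Au^2\,du\int_I\Psi(x)^4\,dx
\]
for bounded Borel sets $A\subset\R^+$ and $I\subset W$.
\end{theorem}

The statement in \cite{SJ} has $\epsilon_0>0$. Our proof allows $\epsilon_0=0$ at no extra cost.

\begin{corollary}\label{cor3}
In this setting, Corollary \ref{cor2} holds with $\Psi$ in place of $g$.
\end{corollary}

\section{Outline of the Argument}

Let $\Lambda$ be $\R$ or $\C$, and let $d\in\{1,2\}$ be its real dimension. On $\R$ the order $\prec$ is the usual one. In all three ensembles, the eigenvalues have a density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_iw_n(\lambda_i)$. The weight $w_n$ is, respectively,
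\[
e^{-n|z|^2},\qquad x^{m-n}e^{-mx}\one_{x>0},\qquad e^{-nV(x)}.
\]
Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials for $w_n$. Put $\phi_j=p_j\sqrt{w_n}$ and $\phi=(\phi_0,\dots,\phi_{n-1}):\Lambda\to\C^n$. Write $G(u_1,\dots,u_k)=\det(\langle u_i,u_j\rangle)_{i,j\le k}$ for the Gram determinant. The classical determinantal formula \cite{Meh} says that, for Borel functions $f\ge0$,
\begin{equation}\label{corr}
\E\sum_{i_1,\dots,i_k\text{ distinct}}f(\lambda_{i_1},\dots,\lambda_{i_k})=\int_{\Lambda^k}f\rho_k,
\qquad\rho_k(x_1,\dots,x_k)=G(\phi(x_1),\dots,\phi(x_k)).
\end{equation}
We set $\rho_0=1$. Since the $\phi_j$ are orthonormal, $\int|\langle\phi(x),e\rangle|^2dx=1$ for every unit vector $e$. Therefore every orthogonal projection $P$ on $\C^n$ satisfies
\begin{equation}\label{rank}
\int_\Lambda\|P\phi(x)\|^2\,dx=\operatorname{rank}P.
\end{equation}

Fix a Borel set $W\subset\Lambda$ and a sequence of scales $r_n>0$. Define the gap process and the process of all pairs by
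\[
\chi^{(n)}=\sum_{i<n,\ \lambda_i\in W}\delta_{(|\lambda_{i^*}-\lambda_i|/r_n,\,\lambda_i)},
\qquad
\eta^{(n)}=\sum_{i<j,\ \lambda_i\in W}\delta_{(|\lambda_j-\lambda_i|/r_n,\,\lambda_i)}.
\]
On the real line $i^*=i+1$. By \eqref{corr} and a change of variables,
\begin{equation}\label{mean}
\E\eta^{(n)}(S)=\int_W\int_{u\succ0}\one_S(|u|,x)f_n(x,u)\,du\,dx,
\qquad f_n(x,u):=r_n^d\,\rho_2(x,x+r_nu).
\end{equation}
All three theorems come from one criterion, whose hypotheses involve only $\rho_1$ and $\rho_2$.

\begin{proposition}\label{criterion}
Suppose that there is a function $f$ such that, for every $R>0$,
\begin{itemize}
\item[(i)] $r_n^d\sup\{\rho_1(y):\operatorname{dist}(y,W)\le Rr_n\}\to0$;
\item[(ii)] $f_n\to f$ in $L^1(W\times\{|u|\le R\})$.
\end{itemize}
Let $\mu(S)$ be the integral in \eqref{mean} with $f$ in place of $f_n$. Then, for any $R>0$ and any disjoint Borel sets $S_1,\dots,S_q\subset[0,R]\times W$, the counts $\eta^{(n)}(S_1),\dots,\eta^{(n)}(S_q)$ converge jointly in distribution to independent Poisson variables with means $\mu(S_1),\dots,\mu(S_q)$. The same is true for $\chi^{(n)}$.
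\end{proposition}

To prove this, we join close eigenvalues by edges and count tuples of edges, building each tuple in steps. By Lemma \ref{add}, attaching a new vertex to an existing one multiplies the expected count by $o(1)$, so overlapping edges are negligible. Adding a disjoint edge multiplies it by the expected number of edges, up to an additive $o(1)$. This gives the factorial moments of a Poisson law. It then remains to check (i) and (ii) for each ensemble.

\section{Proofs for the Ginibre Ensemble}

We begin with the inequality that is used both for the criterion and for the first moment.

\begin{lemma}\label{gram}
Let $u,v$ be vectors in $\C^n$ or $\ell^2$. Let $P$ be an orthogonal projection and $Q=\mathrm{Id}-P$. Then
\[
0\le G(u,v)-G(Qu,Qv)\le2\bigl(\|Pu\|^2\|v\|^2+\|u\|^2\|Pv\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis in which $P$ keeps the coordinates in a set $T$ and deletes the others. Lagrange's identity gives $G(u,v)=\sum_{i<j}|u_iv_j-u_jv_i|^2$. Passing to $G(Qu,Qv)$ removes exactly the terms with $i\in T$ or $j\in T$. Their sum is nonnegative and at most $\sum_{i\in T}\sum_j2(|u_iv_j|^2+|u_jv_i|^2)$, which is the stated bound.
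\end{proof}

The next lemma holds in the general setting of Section 2. Let $E$ be a Borel subset of $\{(x,y)\in\Lambda^2:x\prec y\}$. Write $x\sim y$ if $(x,y)\in E$ or $(y,x)\in E$, and define
\[
\varepsilon=\sup_x\int_{y\sim x}\rho_1(y)\,dy,\qquad
\nu(F)=\int_F\rho_2\quad\text{for Borel }F\subset E.
\]

\begin{lemma}[Adding a vertex or an edge]\label{add}
For all $p\ge0$, $\bz=(z_1,\dots,z_p)\in\Lambda^p$ and Borel $F\subset E$,
\begin{gather}
\int_{y\sim z_i}\rho_{p+1}(\bz,y)\,dy\le\varepsilon\,\rho_p(\bz)\qquad(1\le i\le p),\label{vertex}\\
(\nu(F)-2p\varepsilon)\,\rho_p(\bz)\le\int_F\rho_{p+2}(\bz,x,y)\,dx\,dy\le\nu(F)\,\rho_p(\bz).\label{edge}
\end{gather}
\end{lemma}

\begin{proof}
Let $P$ project onto the span of $\phi(z_1),\dots,\phi(z_p)$, and let $Q=\mathrm{Id}-P$. A Gram determinant does not change when we subtract from one vector a linear combination of the others. We may therefore replace $\phi(x),\phi(y)$ by $Q\phi(x),Q\phi(y)$, which makes the Gram matrix block diagonal. Thus
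\[
\rho_{p+1}(\bz,y)=\rho_p(\bz)\|Q\phi(y)\|^2,\qquad
\rho_{p+2}(\bz,x,y)=\rho_p(\bz)\,G(Q\phi(x),Q\phi(y)).
\]
The first identity gives \eqref{vertex}, since $\|Q\phi(y)\|^2\le\rho_1(y)$. For the second, Lemma \ref{gram} and \eqref{rank} give
\begin{align*}
0\le\nu(F)-\int_FG(Q\phi(x),Q\phi(y))\,dx\,dy
&\le2\int_E\bigl(\|P\phi(x)\|^2\rho_1(y)+\rho_1(x)\|P\phi(y)\|^2\bigr)\,dx\,dy\\
&=2\int_\Lambda\|P\phi(x)\|^2\int_{y\sim x}\rho_1(y)\,dy\,dx\le2p\varepsilon.
\end{align*}
Multiplying by $\rho_p(\bz)$ proves \eqref{edge}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{criterion}]
Take
\[
E=\{(x,y):x\in W,\ x\prec y,\ |y-x|\le Rr_n\},
\]
and call a pair $(\lambda_i,\lambda_j)\in E$ an \emph{edge}. By (i), $\varepsilon\to0$. For Borel $S\subset[0,R]\times W$, the count $\eta^{(n)}(S)$ is the number of edges in
\[
E(S)=\{(x,y)\in E:(|y-x|/r_n,x)\in S\}.
\]
By (ii) and \eqref{mean}, $\nu(E(S))\to\mu(S)$. In particular, $\nu(E)$ stays bounded.

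\medskip
\textsc{(1) Overlapping edges.} Fix $k$. Classify the $k$-tuples of distinct edges according to which of their $2k$ endpoints coincide. The number of classes is bounded in terms of $k$. Each class is described by a directed graph with, say, $p$ vertices and $c$ connected components. By \eqref{corr}, the expected number of tuples in the class is the integral of $\rho_p$ over the configurations in which every edge of this graph lies in $E$.

Choose one edge in each component. List the other $p-2c$ vertices so that each is adjacent to an endpoint of a chosen edge or to an earlier vertex in the list. Keep these adjacencies and the chosen edges, and drop all other constraints. Integrate out the listed vertices in reverse order by \eqref{vertex}, and then the chosen edges by the upper bound in \eqref{edge}. The expected number is at most
\[
\varepsilon^{\,p-2c}\,\nu(E)^c.
\]
Two distinct edges cannot share both endpoints. So if two edges of the tuple meet, some component has at least three vertices, and $p>2c$. Hence the expected number of $k$-tuples of distinct edges that are not pairwise disjoint tends to zero.

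\medskip
\textsc{(2) Disjoint edges.} Write $(N)_k=N(N-1)\cdots(N-k+1)$. Fix integers $k_1,\dots,k_q\geq0$ with sum $k$, and let $F_1,\dots,F_k$ be a list that contains $k_j$ copies of $E(S_j)$ for each $j$. The product $\prod_j(\eta^{(n)}(S_j))_{k_j}$ counts the $k$-tuples of distinct edges whose $i$-th member lies in $F_i$. By part (1) and \eqref{corr}, its expectation is $M_k+o(1)$, where
\[
M_0=1,\qquad M_i=\int_{F_1\times\dots\times F_i}\rho_{2i}.
\]
Integrating \eqref{edge} with $p=2(i-1)$ gives
\[
|M_i-\nu(F_i)M_{i-1}|\le4(i-1)\,\varepsilon\,M_{i-1}.
\]
By induction on $i$, we obtain $M_k\to\prod_j\mu(S_j)^{k_j}$. These limits are the mixed factorial moments of independent Poisson variables with means $\mu(S_j)$. The method of moments proves the assertion for $\eta^{(n)}$.

\medskip
\textsc{(3) Nearest neighbors.} By part (1) with $k=2$, the probability that two edges meet tends to zero. Suppose that no two edges meet. Then each $\lambda_i\in W$ has at most one later eigenvalue within distance $Rr_n$, and if there is one, it is $\lambda_{i^*}$. So $\chi^{(n)}$ and $\eta^{(n)}$ agree on $[0,R]\times W$.
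\end{proof}

We now specialize to the Ginibre ensemble, with $W=\Lambda=\C$ and $r_n=n^{-3/4}$.

\begin{lemma}[First moment]\label{first}
We have $\rho_1\le n/\pi$. For every $R>0$,
\[
f_n(z,u)\longrightarrow\frac{|u|^2}{\pi^2}\,\one_{|z|<1}\qquad\text{in }L^1(\C\times\{|u|\le R\}).
\]
\end{lemma}

\begin{proof}
Here $\phi(z)$ consists of the first $n$ coordinates of the vector $\Phi(z)\in\ell^2$ given by
\[
\Phi_j(z)=\sqrt{\frac n\pi}\,e^{-n|z|^2/2}\,\frac{(\sqrt n\,z)^j}{\sqrt{j!}},\qquad j\ge0.
\]
Summing the exponential series gives
\[
\|\Phi(z)\|^2=\frac n\pi,\qquad G(\Phi(z),\Phi(z'))=\frac{n^2}{\pi^2}\bigl(1-e^{-n|z-z'|^2}\bigr).
\]
In particular $\rho_1\le n/\pi$. Let $P$ project onto the coordinates $j\ge n$, so that $\phi=(\mathrm{Id}-P)\Phi$. Observe that $|\Phi_j(z)|^2=\frac n\pi\PP(Y=j)$, where $Y$ is a Poisson variable with mean and variance $n|z|^2$. Chebyshev's inequality gives
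\begin{equation}\label{cheb}
\|P\Phi(z)\|^2\le\kappa(z)\quad(|z|<1),\qquad
\rho_1(z)\le\kappa(z)\quad(|z|>1),
\end{equation}
where $\kappa(z)=|z|^2/(\pi(1-|z|^2)^2)$ does not depend on $n$.

Put $z'=z+n^{-3/4}u$. By Lemma \ref{gram},
\begin{equation}\label{dom}
0\le f_n(z,u)\le\frac{\sqrt n}{\pi^2}\bigl(1-e^{-|u|^2/\sqrt n}\bigr)\le\frac{|u|^2}{\pi^2}
\end{equation}
for all $z$ and $u$. If $|z|,|z'|<1$, the same lemma and \eqref{cheb} show that $f_n$ differs from the middle expression in \eqref{dom} by at most $2(\kappa(z)+\kappa(z'))/(\pi\sqrt n)$. Hence $f_n(z,u)\to|u|^2/\pi^2$ for $|z|<1$. If $|z|,|z'|>1$, then
\begin{equation}\label{out}
f_n(z,u)\le n^{-3/2}\rho_1(z)\rho_1(z')\le n^{-3/2}\kappa(z)\kappa(z').
\end{equation}
Hence $f_n(z,u)\to0$ for $|z|>1$. The unit circle is a null set.

Finally, let $|u|\le R\le n^{3/4}$. For $|z|\le3$, \eqref{dom} bounds $f_n$ by $R^2/\pi^2$. For $|z|>3$ we have $|z'|\ge2|z|/3$, so \eqref{out} bounds $f_n$ by a constant times $|z|^{-4}$. Dominated convergence completes the proof.
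\end{proof}

\begin{proof}[Proof of Theorem \ref{ginibre}]
Lemma \ref{first} gives (ii). It also gives (i), because $r_n^2\rho_1\le n^{-1/2}/\pi$. The set $\{u\succ0\}$ is the upper half plane up to a null set, so polar coordinates give
\[
\mu(A\times I)=\frac{|I\cap\mathrm D(0,1)|}{\pi^2}\int_{u\succ0,\ |u|\in A}|u|^2\,du
=\frac{|I\cap\mathrm D(0,1)|}{\pi}\int_Ar^3\,dr.
\]
The theorem follows from Proposition \ref{criterion}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
We have $\mu([0,s]\times W)=cs^\gamma$ with $c=1/4$ and $\gamma=4$. The numbers $\tau_\ell^{(n)}$ are the first coordinates of the points of $\eta^{(n)}$, multiplied by $c^{1/\gamma}$. By Proposition \ref{criterion}, their counts in disjoint bounded sets converge to those of a Poisson process with mean $x^\gamma$ on $[0,x]$.

The event in \eqref{joint} says that there is exactly one point in each $(x_\ell,y_\ell)$ with $\ell<k$, no other point in $[0,x_k]$, and at least one point in $(x_k,y_k)$. Its probability tends to
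\[
e^{-x_k^\gamma}\prod_{\ell<k}(y_\ell^\gamma-x_\ell^\gamma)\cdot\bigl(1-e^{-(y_k^\gamma-x_k^\gamma)}\bigr),
\]
as required. Likewise $\PP(\tau_k^{(n)}>x)\to e^{-x^\gamma}\sum_{j<k}x^{\gamma j}/j!$, and differentiating this limit gives \eqref{kth}.
\end{proof}

\section{Proof for the Wishart Ensemble}

Now $\Lambda=\R$ and $r_n=n^{-4/3}$. We check (i) and (ii) from the classical differential equations for Laguerre functions, without Plancherel--Rotach asymptotics. All estimates in this section hold for large $n$, uniformly on $J=[a+\epsilon_0/2,b-\epsilon_0/2]$.

Put $\alpha=m-n$ and $\beta_n=m/n$. The orthonormal Laguerre functions are
\[
\psi_j(t)=(-1)^j\sqrt{\frac{j!}{(j+\alpha)!}}\,L_j^{(\alpha)}(t)\,t^{\alpha/2}e^{-t/2},
\]
and $\phi_j(x)=\sqrt m\,\psi_j(mx)$. Define the column vector $v(x)=(mn)^{1/4}(\psi_{n-1}(mx),\psi_n(mx))^{\mathsf T}$, and write $[u,v]=u_1v_2-u_2v_1$. The Christoffel--Darboux formula reads
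\begin{equation}\label{CD}
K_n(x,y):=\langle\phi(x),\phi(y)\rangle=\frac{[v(x),v(y)]}{y-x}.
\end{equation}
The Laguerre polynomials $L_j=L_j^{(\alpha)}$ satisfy $tL_n'=nL_n-mL_{n-1}$ and $tL_{n-1}'=nL_n-(m-t)L_{n-1}$; see \cite[(5.1.10), (5.1.14)]{Sze}. In terms of $v$, these identities become
\begin{equation}\label{ode}
v'=nMv,\qquad M(x)=\frac1x\begin{pmatrix}-\sigma&-\sqrt{\beta_n}\\ \sqrt{\beta_n}&\sigma\end{pmatrix},
\qquad\sigma=\frac{1+\beta_n-\beta_nx}{2}.
\end{equation}
The matrix $M$ and each of its derivatives are $\OO(1)$. Since $M$ has trace zero,
\begin{equation}\label{delta}
M^2=-\Delta_n\,\mathrm{Id},\qquad\Delta_n(x):=\frac{\beta_n-\sigma^2}{x^2}\longrightarrow\pi^2g(x)^2>0,
\end{equation}
and the convergence is uniform on $J$.

\begin{lemma}\label{density}
Let $g_n(x)=K_n(x,x)/n$. Then $v$, $g_n$ and $g_n'$ are $\OO(1)$, and $g_n\to g$ uniformly on $J$.
\end{lemma}

\begin{proof}
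By \eqref{CD}, \eqref{ode} and \eqref{delta}, there is a constant $c>0$ such that
\[
g_n=[v,Mv]=\frac{\sqrt{\beta_n}\,\|v\|^2+2\sigma v_1v_2}{x}\ge\frac{\sqrt{\beta_n}-|\sigma|}{x}\|v\|^2\ge c\|v\|^2.
\]
When we differentiate, the terms of order $n$ vanish:
\[
g_n'=n[Mv,Mv]+[v,M'v]+n[v,M^2v]=[v,M'v].
\]
Hence $|g_n'|\le Cg_n$, and so $\max_Jg_n\le e^{C|J|}\min_Jg_n$. Since $\int_Jg_n\le1$, this bounds $g_n$, and then $g_n'$ and $v$. By the Marchenko--Pastur law, every uniform subsequential limit of $g_n$ on $J$ equals $g$. The Arzel\`a--Ascoli theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wishart} and Corollary \ref{cor2}]
Lemma \ref{density} gives $\rho_1=\OO(n)$ on $J$, which implies (i). Differentiating \eqref{ode} gives
\[
v''=-n^2\Delta_nv+\OO(n),\qquad v'''=-n^3\Delta_nMv+\OO(n^2),\qquad v''''=\OO(n^4).
\]
Let $x\in W$ and $h=n^{-4/3}u$ with $|u|\le R$. Taylor's formula in \eqref{CD} gives
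\begin{align*}
K_n(x,x+h)&=[v,v']+\frac h2[v,v'']+\frac{h^2}6[v,v''']+\OO(n^4|h|^3)\\
&=ng_n-\frac16n^3h^2\Delta_ng_n+\OO(1),
\end{align*}
where all functions on the right are evaluated at $x$. Also $K_n(x+h,x+h)=ng_n(x)+\OO(1)$ by Lemma \ref{density}. Therefore
\[
\rho_2(x,x+h)=K_n(x,x)K_n(x+h,x+h)-K_n(x,x+h)^2=\frac13n^4h^2\Delta_ng_n^2+\OO(n).
\]
It follows that $f_n(x,u)\to\frac{\pi^2}3u^2g(x)^4$ uniformly, which is (ii). Proposition \ref{criterion} gives the theorem. For the corollary, repeat the proof of Corollary \ref{cor1} with the process $\chi^{(n)}$, $\gamma=3$ and $c=\frac{\pi^2}9\int_Wg^4$.
\end{proof}

\section{Proof for the Universal Unitary Ensemble}

Again $r_n=n^{-4/3}$. We quote two standard facts about potentials $V$ as in Subsection 1.3. First, $\Psi$ is the square root of the positive part of a real analytic function \cite[Theorem 2.3]{PS}. Thus $\Psi>0$ at all but finitely many points of $[a,b]$. Second, bulk universality holds \cite{DKMVZ,PS}: if $\Psi(x)>0$ and $t\ne0$ is a fixed real number, then
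\begin{equation}\label{sine}
\frac1{n^2}\rho_2\Bigl(x,x+\frac tn\Bigr)\longrightarrow\Psi(x)^2-\Bigl(\frac{\sin\pi\Psi(x)t}{\pi t}\Bigr)^2.
\end{equation}
The proof in \cite{SJ} uses the sine kernel limit with a uniform rate, together with derivative bounds from \cite{Vin}. We need only \eqref{sine} and the next lemma. Replacing the weight by a polynomial, as we do in its proof, is a classical device for Christoffel functions. For normal family arguments in this setting, see Levin and Lubinsky \cite{LL}.

\begin{lemma}\label{bound}
The functions $\phi_j=p_je^{-nV/2}$ are holomorphic in a fixed neighborhood of $[a,b]$. There is a constant $C$ such that, for large $n$, all $x\in[a,b]$ and all complex $t$ with $|t|\le2$,
\[
\sum_{j<n}|\phi_j(x+t/n)|^2\le Cn.
\]
\end{lemma}

\begin{proof}
Choose $\delta,B>0$ such that $V$ is holomorphic and $|V|\le B$ on $\mathrm D(x,3\delta)$ for every $x\in[a,b]$. By duality, it suffices to prove $|\psi(x+t/n)|^2\le Cn$ whenever $\psi=\sum_jc_j\phi_j$ and $\sum_j|c_j|^2=1$. Such a function has the form $\psi=qe^{-nV/2}$, with $\deg q<n$ and $\int_\R|\psi|^2=1$.

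Fix an integer $L$ with $2^L\ge2e^B$. Let $T$ be the Taylor polynomial of degree $Ln$ of $e^{-nV/2}$ at $x$. Cauchy's estimates on the circle of radius $2\delta$ show that, on $\mathrm D(x,\delta)$,
\[
|T-e^{-nV/2}|\le e^{nB/2}2^{-Ln}\le\tfrac12e^{-nB/2}\le\tfrac12|e^{-nV/2}|.
\]
So $\frac12|\psi|\le|qT|\le\frac32|\psi|$ on this disk. The function $U(\theta)=(qT)(x+\delta\sin\theta)\cos\theta$ is a trigonometric polynomial of degree at most $N=(L+1)n$, and
\[
\int_{-\pi}^\pi|U|^2\,d\theta\le\frac2\delta\int_{x-\delta}^{x+\delta}|qT|^2\le\frac9{2\delta}.
\]
By the Cauchy--Schwarz inequality and Parseval's identity,
\[
|U(\theta)|^2\le\frac{9}{4\pi\delta}(2N+1)e^{2N|\theta|}\qquad(\theta\in\C).
\]
Take $\theta=\arcsin(t/(\delta n))=\OO(1/n)$. Then $\cos\theta\to1$ uniformly, and $|\psi(x+t/n)|^2\le4|U(\theta)/\cos\theta|^2\le Cn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uue} and Corollary \ref{cor3}]
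Lemma \ref{bound} implies (i). For $x\in[a,b]$ and complex $t$ with $|t|\le2$, define
\[
H_n(x,t)=\frac1{n^2}\sum_{i<j<n}\biggl(\frac{\phi_i(x)\phi_j(x+t/n)-\phi_j(x)\phi_i(x+t/n)}{t}\biggr)^2.
\]
The singularity at $t=0$ is removable. For real $t$, Lagrange's identity gives $t^2H_n(x,t)=n^{-2}\rho_2(x,x+t/n)$.

By Lemma \ref{bound}, $H_n$ is bounded on $|t|=2$, uniformly in $x$ and in large $n$. By the maximum principle, the same bound holds for $|t|\le2$. If $\Psi(x)>0$, Vitali's theorem shows that the convergence of $H_n(x,\cdot)$ given by \eqref{sine} is uniform on $|t|\le1$. The limit is holomorphic and takes the value $\frac{\pi^2}3\Psi(x)^4$ at $t=0$. Thus
\[
f_n(x,u)=u^2H_n(x,n^{-1/3}u)\longrightarrow\frac{\pi^2}3u^2\Psi(x)^4
\]
boundedly and almost everywhere on $W\times[-R,R]$. This is (ii), and Proposition \ref{criterion} gives the theorem. The corollary follows as in Section 4, with $c=\frac{\pi^2}9\int_W\Psi^4$.
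\end{proof}

\section{Conclusion}

In these three ensembles, the Poisson law of the smallest gaps is determined by a first moment. Close pairs are asymptotically independent because conditioning on finitely many eigenvalues changes the kernel by a projection of bounded rank, while a ball at the gap scale contains $o(1)$ eigenvalues on average. The ensemble enters only through the density bound and the behavior of $\rho_2$ near the diagonal. For the Ginibre ensemble, both follow from truncating one explicit vector in $\ell^2$, and the edge plays no role because it has measure zero.

\end{document}
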